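\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\gap}{\mathrm{gap}}

\title{The Minimax Cost of Price-Insensitive Items in\\ Online Assortment and Price Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller repeatedly offers and prices at most $K$ of $N$ items under a contextual multinomial logit model with unknown parameters. The known regret bounds over $T$ rounds scale as $\sqrt T/L_0$, where $L_0$ is the minimum price sensitivity. This rate is regarded as optimal, but its lower bound gives all items the same sensitivity. We determine the dependence on $L_0$ when item features are i.i.d.\ and sensitivities may differ. Let $L_1\ge L_0$ be the $K/(2N)$-quantile of the price sensitivity. For fixed dimension $d\ge2$, every $N\ge2$ and every $K\le N$, the minimax regret is, up to logarithmic factors,
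\[
\frac{\sqrt T}{L_1}+\frac{T^{1/3}+\min\{K,\sqrt T\}+\pi\sqrt T}{L_0}.
\]
Here $\pi\le e^{-K/6}$ is an explicit binomial tail that vanishes when $N=K$. Thus, if $N=K$ or $K\ge\log T$, the least sensitive items cost $(T^{1/3}+\min\{K,\sqrt T\})/L_0$, and no policy can pay less. The rate is attained by an optimistic algorithm that knows neither $L_0$ nor $L_1$.
\end{abstract}

\section{INTRODUCTION}

An online seller who chooses both what to display and what to charge must learn how demand responds to price. Mistakes are most expensive on the items whose demand responds least, because those items carry the highest prices. Regret bounds account for this through a single number, the minimum price sensitivity $L_0$.

\citet{ECR25} introduced the joint assortment and pricing problem under the contextual multinomial logit (MNL) model. They proved an upper bound of $\wt O(d\sqrt{KT}/L_0)$ and a lower bound of $\Omega(d\sqrt T/L_0)$, and concluded that the dependence on $L_0$ is optimal up to logarithms. \citet{ZHSBZ26} improved the upper bound to $\wt O(\sqrt{dT\log N}/L_0)$ and kept the factor $1/L_0$.

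In the lower-bound instance of \citet{ECR25}, all items have the same sensitivity. The factor $1/L_0$ there amounts to a change of currency unit. It does not tell us what happens in a catalog where some items are far less sensitive than the rest. We ask how far the rate $\sqrt T/L_0$ can be improved for such catalogs, and we answer with matching bounds.

Call an item \emph{insensitive} if its sensitivity is below $L_1$, where $L_1$ is chosen so that a round contains at most $K/2$ insensitive items on average. For large $K$, this is roughly the median sensitivity among the $K$ least sensitive items of a round. For $N=K$, it is the median of the sensitivity distribution. We show that for fixed $d\ge 2$ and all $N\ge2$ the minimax regret is
\begin{equation}\label{eq:main}
\wt\Theta\left(\frac{\sqrt T}{L_1}+\frac{T^{1/3}+\min\{K,\sqrt T\}+\pi\sqrt T}{L_0}\right),
\qquad
\pi:=\Prob\left(\mathrm{Bin}\Big(N-1,\frac{K}{2N}\Big)\ge K\right).
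\end{equation}

\subsection{Overview of Our Approach}

Pricing is hard to learn because sales at a single price do not separate an item's base valuation from its sensitivity. Under the MNL model, however, the optimal price of an item includes a markup equal to the optimal revenue of the whole round. This markup depends on which other items are present. Insensitive items dominate the revenue, so their random arrivals move one another's prices and provide price experiments for free.

Suppose that items of sensitivity $L_0$ arrive at rate $r$ per round. The following heuristic explains the terms of \eqref{eq:main}.
\begin{itemize}
\item If $r\ll1$, they appear in $rT$ rounds, so deliberate experimentation costs $\sqrt{rT}/L_0$. In $r^2T$ rounds two of them appear together, and learning from these rounds alone costs $rT/(r^2TL_0)=1/(rL_0)$. The smaller of the two costs peaks at $r=T^{-1/3}$, where it equals $T^{1/3}/L_0$.
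\item If $r\gg1$, their number concentrates. The free price variation then has variance of order $1/r$ in utility units, and the cost is $r/L_0$. This is largest when $r$ is of order $K$.
\item With probability about $\pi$, more than $K$ of them arrive and the seller must rank them. Ranking errors have a first-order effect on revenue and cost $\pi\sqrt T/L_0$.
\end{itemize}
The lower bounds make these three scenarios precise. The upper bound shows that no feature distribution is worse. Its main step is a lower bound on the fluctuations of the posted prices, valid for any distribution and any mixture of scales.

\subsection{Our Contributions}
\begin{itemize}
\item \emph{Regret lower bound:} Each of the four terms in \eqref{eq:main} is unavoidable (Theorem~\ref{thm:lower}). For $K\ge3\log T$, this holds even when the smallest eigenvalue of the feature second-moment matrix is within a constant factor of the largest possible.
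\item \emph{Regret upper bound:} One algorithm attains \eqref{eq:main} simultaneously for all $L_0$ and $L_1$ (Theorem~\ref{thm:upper}). It uses neither these parameters nor a feature diversity condition. For $\log T\le K\le T^{1/3}$, its regret is $\wt O(\sqrt T/L_1+T^{1/3}/L_0)$ for every catalog size.
\item \emph{The role of capacity:} For fixed $N=K\ge2$, the coefficient of $1/L_0$ is $T^{1/3}$. Adding one item to the catalog raises it to $\sqrt T$. For a large catalog, the coefficient is not monotone in $K$. It falls from $\sqrt T$ to $T^{1/3}$, and then grows linearly in $K$ until it returns to $\sqrt T$.
\end{itemize}

\begin{remark}
Our bounds match in $T$, $N$, $K$, $L_0$ and $L_1$. We give the dependence of the upper bound on $d$ explicitly but do not claim that it is optimal. The bound of \citet{ZHSBZ26} has a better dependence on $d$.
\end{remark}

\subsection{Related Works}

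\begin{table}[t]
\centering
\caption{Regret bounds for contextual assortment selection and pricing with fixed $d$, up to logarithmic factors. Taking $L_1=L_0$ in the last row recovers the rate $\sqrt T/L_0$.}
\begin{tabular}{lll}
\toprule
 & Upper bound & Lower bound\\
\midrule
\citet{ECR25} & $\sqrt{KT}/L_0$ & $\sqrt T/L_0$ (equal sensitivities)\\
\citet{ZHSBZ26} & $\sqrt{T}/L_0$ & $\sqrt T$\\
This paper & $\sqrt T/L_1+(T^{1/3}+\min\{K,\sqrt T\}+\pi\sqrt T)/L_0$ & matching\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Joint Assortment and Pricing} Table~1 lists the closest results. We take the model from \citet{ECR25}, together with the idea of being optimistic separately for each item and solving a fixed point equation. They also show how to estimate an unknown $L_0$ once $T$ exceeds order $L_0^{-4}$. \citet{CCHZW26} study a variant with decision-dependent arrivals and obtain regret of order $\sqrt T$.

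\paragraph{Dynamic Pricing} Regret of order $\sqrt T$ is known for multi-product MNL pricing \citep{JNS20,PG22} and for a single product with contextual sensitivity \citep{XW24}. Our pricing lower bounds use the uninformative-price argument of \citet{BR12}. The new element is to limit, and then optimize over, the information that competing items reveal.

\paragraph{Free Exploration} Price dispersion governs demand learning \citep{KZ14}, and random covariates can supply it at no cost \citep{QB16}. In econometrics, \citet{BLP95} use the features of competing products as instruments for prices. We quantify this mechanism in the worst case over feature distributions. Our fluctuation bound is a coupling argument in the spirit of \citet{Cha19}.

\section{PROBLEM DEFINITION}

\paragraph{Notation:} We write $a\lesssim b$ if $a\le C\log^C(dKT/L_0)\,b$ for a universal constant $C$. The letter $C$ always denotes a universal constant, which may change from line to line. We set
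\[
\Lambda:=20+2\log(KT),\qquad f(y):=e^y-1-y .
\]
Note that $\log(eK)\le\Lambda-2$ and $Ke^{-\Lambda/2}\le1/T$.

In round $t\in[T]$, the seller sees features $x_{t1},\dots,x_{tN}\in\mathbb R^d$. It offers a set $S_t\subseteq[N]$ with $|S_t|\le K$ at prices $p_{ti}\ge0$. Prices are nonnegative throughout, as in the algorithms of \citet{ECR25} and \citet{ZHSBZ26}, and our lower bounds use this restriction.

For a parameter $\theta=(\psi,\phi)$, let $u_\theta(x,p)=\langle\psi,x\rangle-\langle\phi,x\rangle p$. Under the true parameter $\theta^*=(\psi^*,\phi^*)$, an item has base valuation $\alpha(x)=\langle\psi^*,x\rangle$ and sensitivity $\beta(x)=\langle\phi^*,x\rangle$. The buyer chooses $i\in S_t$ with probability
\[
q_{ti}=\frac{w_{ti}}{W_t},\qquad w_{ti}=e^{u_{\theta^*}(x_{ti},p_{ti})},\qquad W_t=1+\sum_{j\in S_t}w_{tj},
\]
and buys nothing with probability $q_{t0}=1/W_t$. The seller observes the choice $i_t$. The expected revenue is $R_t=\sum_{i\in S_t}q_{ti}p_{ti}$, and $B_t$ denotes its maximum over all assortments and prices. The regret is $\cR_T=\E\sum_{t=1}^T(B_t-R_t)$.

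\begin{assumption}[Stochastic and bounded features]\label{as:iid}
The vectors $x_{ti}$ are i.i.d.\ over rounds and items, with an unknown law $\mu$ on the unit ball. The parameter $\theta^*$ lies in the unit ball $\Theta\subset\mathbb R^{2d}$.
\end{assumption}

\begin{assumption}[Price sensitivities]\label{as:sens}
For some $0<L_0\le L_1\le1/8$, we have $\beta(x)\ge L_0$ almost surely and $\mu(\beta(x)<L_1)\le K/(2N)$.
\end{assumption}

The quantile condition always holds with $L_1=L_0$. It therefore refines the minimum sensitivity assumption without excluding any instance. We say that $\mu$ is \emph{diverse} if $\E[xx^\top]\succeq I/(25d)$. No law on the unit ball has a smallest eigenvalue above $1/d$.

The probability $\pi$ in \eqref{eq:main} is zero when $N=K$. Markov's inequality, applied to the binomial variable $M$ and to $2^M$, gives
\begin{equation}\label{eq:pi}
\pi\le\min\{1/2,\;e^{-K/6}\},\qquad\text{and hence}\qquad K\pi\le1/T\quad\text{when }K>6\Lambda .
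\end{equation}

\section{ASSORTMENT AND PRICE OPTIMIZATION}

The fixed point description of the optimum is due to \citet{Wang12} and was extended by \citet{ECR25}. We need it together with an exact formula for the loss of an arbitrary action. For an item with parameters $(\alpha_i,\beta_i)$, define its \emph{value} at level $b$ as
\[
v_i(b):=\max_p\,e^{\alpha_i-\beta_ip}(p-b)=e^{\alpha_i-1-\beta_ib}/\beta_i .
\]

\begin{proposition}[Optimum and revenue gap]\label{prop:opt}
Suppose $|\alpha_i|\le1$ and $\beta_i>0$ for all $i$. Let $B$ be the unique solution of $B=\max_{|S|\le K}\sum_{i\in S}v_i(B)$. For any action $(S,p)$ with revenue $R$, put $y_i=\beta_i(p_i-B)-1$. Then
\begin{equation}\label{eq:gap}
B-R=\frac1W\Big(B-\sum_{i\in S}v_i(B)\Big)+\sum_{i\in S}\frac{q_i}{\beta_i}f(y_i).
\end{equation}
Hence $B$ is the optimal revenue, and it is attained by offering the $K$ items of largest value at prices $B+1/\beta_i$. This action has $\sum_iw_i\le\log(eK)$. Moreover, $1/9\le B\min_i\beta_i\le\log(eK)$.
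\end{proposition}

\begin{proof}
The solution is unique because the values are positive, continuous and decreasing. We have $W(B-R)=B-\sum_{i\in S}w_i(p_i-B)$. Substituting $w_i(p_i-B)=w_i(1+y_i)/\beta_i$ and $v_i(B)=w_ie^{y_i}/\beta_i$ gives \eqref{eq:gap}. Both terms of \eqref{eq:gap} are nonnegative, and both vanish at the stated action.

At that action, $w_i=\beta_iv_i(B)\le e^{-\beta_iB}$. The items with $\beta_iB>\log K$ have total weight at most $1$. The others have total weight at most $(\log K/B)\sum_{i\in S}v_i(B)=\log K$. Finally, $z=B\min_i\beta_i$ satisfies $e^{-2}\le ze^z\le K$.
\end{proof}

\section{ONLINE LEARNING}

\subsection{Confidence Sets}

Let $\cL_t(\theta)$ be the likelihood of the first $t$ choices, and let $\bar\cL_t$ be its average over $\theta\in\Theta$. We use likelihood mixing \citep{Rob70,KKMM25}, which needs no bound on the prices. Set $\cC_1=\Theta$ and
\begin{equation}\label{eq:conf}
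\cC_{t+1}=\big\{(\psi,\phi)\in\cC_t:\ \cL_t(\psi,\phi)\ge\bar\cL_t/T,\ \ \langle\phi,x_{ti}\rangle\ge0\text{ for all }i\in S_t\big\}.
\end{equation}
Let $\beta^-_t(x)$ and $\beta^+_t(x)$ be the minimum and maximum of $\langle\phi,x\rangle$ over $\cC_t$. We call $x$ \emph{resolved} at time $t$ if $0<\beta_t^+(x)\le(1+1/\Lambda)\beta_t^-(x)$. For resolved $x$, the optimistic value is
\[
\wt v_t(x,b):=\max_{(\psi,\phi)\in\cC_t}\frac{\exp(\langle\psi,x\rangle-1-\langle\phi,x\rangle b)}{\langle\phi,x\rangle}.
\]
Let $\wt\beta_t(x,b)$ be the largest value of $\langle\phi,x\rangle$ among the maximizers.

\subsection{Algorithm}

The algorithm first determines the scale of each sensitivity and otherwise acts optimistically. Ties between items are broken by index.

\begin{algo}[Probe, then price optimistically]\label{alg}
In each round $t$, observe the features and apply the first rule that fits.
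\begin{enumerate}
\item If $\cC_t$ is empty or $\beta_t^+(x_{ti})\le0$ for some $i$, offer nothing.
\item \emph{Probe round.} If some item $i$ is unresolved, offer it alone. Choose its price from $\{0,\,1/\beta^+_t(x_{ti})\}$ by a fair coin.
\item \emph{Optimistic round.} Solve $\wt B_t=\max_{|S|\le K}\sum_{i\in S}\wt v_t(x_{ti},\wt B_t)$. Offer the $K$ items of largest optimistic value at prices $p_{ti}=\wt B_t+1/\wt\beta_t(x_{ti},\wt B_t)$.
\end{enumerate}
Then observe $i_t$ and update the confidence set by \eqref{eq:conf}.
\end{algo}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:upper}
Let $N\ge2$ and $1\le K\le N$. Under Assumptions~\ref{as:iid} and~\ref{as:sens}, Algorithm~\ref{alg} satisfies
\[
\cR_T\lesssim\min\left\{\frac{d\sqrt T}{L_0},\ \ \frac{d\sqrt T}{L_1}+\frac{d^{4/3}T^{1/3}+d^2K+\pi d\sqrt T}{L_0}\right\}.
\]
\end{theorem}

\begin{proof}
(Sketch) Let $J_t$ be the weighted sum of squared confidence widths of the offered items. These quantities sum to $\wt O(d^2)$, and optimism bounds the regret of a round by about $\sqrt{J_t}/L_0$. When all insensitive items fit in the assortment, their contribution is instead quadratic in the estimation error. The key lemma bounds this squared error by $(K+1/r)J_t$ on average, for items of a sensitivity scale that arrives at rate $r$. The same items also cost at most $\sqrt{rJ_t}/L_0$. Since $\min\{J_t/r,\sqrt{rJ_t}\}\le J_t^{2/3}$, summing over rounds gives $T^{1/3}$. Appendix~\ref{app:upper} has the full proof.
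\end{proof}

\subsection{Regret Lower Bound}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $N\ge2$, $1\le K\le N$, $T\ge1$ and $0<L_0\le L_1\le1/8$. For every policy, there is an instance satisfying Assumptions~\ref{as:iid} and~\ref{as:sens}, with $\E[xx^\top]\succ0$, on which
\[
\cR_T\gtrsim\frac{\sqrt T}{L_1}+\frac{T^{1/3}+\min\{K,\sqrt T\}+\pi\sqrt T}{L_0}.
\]
If $K\ge3\log T$, the feature law can be taken to be diverse. For every $K$, a diverse law suffices to force $\cR_T\gtrsim\sqrt T/L_1+\pi\sqrt T/L_0$.
\end{theorem}

\begin{proof}
(Sketch) We rotate the utility line of the insensitive items around their typical optimal price. The two resulting instances can be told apart only by paying regret, or in rounds with an atypical number of insensitive items. We choose the arrival rate so that such rounds are uninformative or rare. With diverse features, the seller could also experiment cheaply on sensitive items. We prevent this by adding items that keep the optimal revenue high in almost every round and reveal nothing. Appendix~\ref{app:lower} has the full proof.
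\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main}.

\begin{remark}\label{rem:iid}
The improvement over $\sqrt T/L_0$ needs the items to be both independent and identically distributed. If either property is dropped, the regret can be of order $\sqrt T/L_0$ for $N=K\ge2$, although each item's law satisfies Assumption~\ref{as:sens}. See the end of Appendix~\ref{app:terms}.
\end{remark}

\section{CONCLUSION}

With i.i.d.\ features, the rate $\sqrt T/L_0$ can be improved to \eqref{eq:main} and no further, apart from logarithms. Unless insensitive items overflow the assortment with appreciable probability, a quantile of the sensitivity governs the $\sqrt T$ term, and the minimum multiplies only $T^{1/3}+K$. We leave open the optimal dependence on $d$ and an efficient implementation. We also leave open whether diversity reduces the $T^{1/3}$ term when $K<3\log T$.

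\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et al.(2011)]{APS11}
Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}.

\bibitem[Berry et al.(1995)]{BLP95}
Berry, S., Levinsohn, J., and Pakes, A. (1995). Automobile prices in market equilibrium. \emph{Econometrica}, 63(4).

\bibitem[Broder and Rusmevichientong(2012)]{BR12}
Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. \emph{Operations Research}, 60(4).

\bibitem[Cai et al.(2026)]{CCHZW26}
Cai, J., Chen, R., Huang, Q., Zhao, L., and Zhu, W. (2026). Poisson-MNL bandit: Nearly optimal dynamic joint assortment and pricing with decision-dependent customer arrivals. arXiv:2602.16923.

\bibitem[Chatterjee(2019)]{Cha19}
Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. \emph{Annals of Probability}, 47(4).

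\bibitem[Erginbas et al.(2025)]{ECR25}
Erginbas, Y.~E., Courtade, T.~A., and Ramchandran, K. (2025). Online assortment and price optimization under contextual choice models. arXiv:2503.11819.

\bibitem[Javanmard et al.(2020)]{JNS20}
Javanmard, A., Nazerzadeh, H., and Shao, S. (2020). Multi-product dynamic pricing in high-dimensions with heterogeneous price sensitivity. In \emph{ISIT}.

\bibitem[Kaas and Buhrman(1980)]{KB80}
Kaas, R. and Buhrman, J.~M. (1980). Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34(1).

\bibitem[Keskin and Zeevi(2014)]{KZ14}
Keskin, N.~B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Operations Research}, 62(5).

\bibitem[Kirschner et al.(2025)]{KKMM25}
Kirschner, J., Krause, A., Meziu, M., and Mutn\'y, M. (2025). Confidence estimation via sequential likelihood mixing. arXiv:2502.14689.

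\bibitem[Perivier and Goyal(2022)]{PG22}
Perivier, N. and Goyal, V. (2022). Dynamic pricing and assortment under a contextual MNL demand. In \emph{NeurIPS}.

\bibitem[Qiang and Bayati(2016)]{QB16}
Qiang, S. and Bayati, M. (2016). Dynamic pricing with demand covariates. arXiv:1604.07463.

\bibitem[Robbins(1970)]{Rob70}
Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41(5).

\bibitem[Wang(2012)]{Wang12}
Wang, R. (2012). Capacitated assortment and price optimization under the multinomial logit model. \emph{Operations Research Letters}, 40(6).

\bibitem[Xu and Wang(2024)]{XW24}
Xu, J. and Wang, Y.-X. (2024). Pricing with contextual elasticity and heteroscedastic valuation. In \emph{ICML}.

\bibitem[Zhang(2006)]{Zha06}
Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5).

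\bibitem[Zhang et al.(2026)]{ZHSBZ26}
Zhang, Y., Han, Y., Shan, H., Blanchet, J., and Zhou, Z. (2026). Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper} (Regret Upper Bound)}\label{app:upper}

We derive the theorem from three lemmas, which are proved in Appendix~\ref{app:tech}. Let $\mathcal F_t$ be the history before the features of round $t$ are drawn. We drop the index $t$ when the round is fixed. In an optimistic round, $\wt\beta_i$ and $\wt w_i$ denote the sensitivity and the weight of item $i$ under its maximizing parameter. Thus $\wt v(x_i,\wt B)=\wt w_i/\wt\beta_i$ for $i\in S$.

We use the following terms.
\begin{itemize}
\item An item is \emph{insensitive} if $\beta<L_1$, and \emph{sensitive} otherwise. It is \emph{extreme} if $\beta\le L:=L_1/(36\Lambda)$.
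\item In an optimistic round, an item is \emph{live} if $\beta\wt B\le\Lambda$.
\item The \emph{overflow} event $O$ is that the round contains more than $K$ insensitive items.
\end{itemize}
Let $A_t$ be the set of live offered items in an optimistic round, and let $A_t=S_t$ otherwise. Define the widths
\[
g_t(x,p)=\max_{\theta\in\cC_t}|u_\theta(x,p)-u_{\theta^*}(x,p)|,\qquad
\bar g_t(x)=\max_{0\le\beta(x)p\le\Lambda+2}g_t(x,p).
\]
Write $g_{ti}=g_t(x_{ti},p_{ti})$ and $\bar g_{ti}=\bar g_t(x_{ti})$, and set
\[
J_t=\frac1T+\sum_{i\in A_t}w_{ti}\min\{4,g_{ti}\}^2,\qquad \bar J_t=\E[J_t\mid\mathcal F_t].
\]

Four facts hold whenever $\theta^*\in\cC_t$.
\begin{enumerate}
\item[(P1)] If $x$ is resolved, then every sensitivity that $\cC_t$ assigns to it is within a factor $1+1/\Lambda$ of $\beta(x)$. Hence $\bar g(x)\le2+(\Lambda+2)/\Lambda\le4$. A live offered item has $\beta_ip_i\le\Lambda+2$, so $g_i\le\bar g_i$.

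\item[(P2)] In an optimistic round, $B\le\wt B$ because $\wt v\ge v$. Also $w_i\le\wt w_i$, because $\wt w_i(p_i-\wt B)\ge v_i(\wt B)\ge w_i(p_i-\wt B)$. Applying Proposition~\ref{prop:opt} to the items of $S$ with their maximizing parameters gives
\[
W\le1+\sum_{i\in S}\wt w_i\le\Lambda,\qquad 1/\wt\beta_i\le9\wt B,\qquad \wt B\le2\Lambda/L_0 .
\]
In both kinds of round, $W\le\Lambda$ and all prices are at most $P:=3\Lambda/L_0$.

\item[(P3)] The price $b+1/\wt\beta(x,b)$ increases at least as fast as $b$. Indeed, adding the logarithmic optimality inequalities at $b$ and $b'$ gives $(\wt\beta(x,b)-\wt\beta(x,b'))(b-b')\le0$.

\item[(P4)] If $\wt B\ge4\Lambda/L_1$ and there is no overflow, then every live item is offered. To see this, note that a live item is insensitive and has optimistic value at least $e^{-2-\Lambda}\wt B/\Lambda$. A sensitive item has $\wt\beta\wt B\ge2\Lambda$, so its optimistic value is at most $e^{-2\Lambda}\wt B/(2\Lambda)$, which is smaller.
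\end{enumerate}

Let $\gamma_t$ be the probability, given $\mathcal F_t$, that round $t$ is a probe round.

\begin{lemma}[Information budget]\label{lem:budget}
There is a random time $\tau\le T+1$ with $\{t<\tau\}\in\mathcal F_t$ and $\Prob(\tau\le T)\le2/T$ such that $\sum_{t<\tau}J_t\lesssim d^2$. For all $t<\tau$, we have $\theta^*\in\cC_t$ and $\gamma_t\lesssim\bar J_t$.
\end{lemma}

\begin{lemma}[Regret of one round]\label{lem:round}
In an optimistic round $t<\tau$, we have $B-R\lesssim\sqrt J/L_0$ and
\[
B-R\lesssim\frac{\sqrt J}{L_1}+\frac{J}{L_0}+\frac1{L_0}\sum_{i\in A,\ i\text{ extreme}}w_i\Big(\min\{g_i,\bar g_i^2\}\one_{O^c}+\bar g_i\one_O\Big).
\]
\end{lemma}

Partition the extreme sensitivities into the intervals $I=(2^{-j-1}L,\,2^{-j}L]$ for $j\ge0$. At most $\log_2(1/L_0)$ of them meet $[L_0,L]$. Let $A^I$ be the set of items in $A$ with sensitivity in $I$. Let $\E'$ denote expectation given $\mathcal F_t$ and given that round $t$ is optimistic. Let $r_I$ be the $\E'$-expected number of items in the round with sensitivity in $I$.

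\begin{lemma}[Free price variation]\label{lem:free}
Suppose $K\ge2$, $t<\tau$, $\gamma_t\le1/10$ and $r_I>0$. Then
\[
\E'\Big[\one_{O^c}\sum_{i\in A^I}w_i\bar g_i^2\Big]\lesssim\Big(K+\frac1{r_I}\Big)\bar J,
\qquad
\E'\Big[\one_O\sum_{i\in A^I}w_i\bar g_i\Big]\lesssim\pi K\sqrt{\bar J}.
\]
\end{lemma}

We now prove the theorem. Prices are nonnegative, so no round loses more than $B_t\le\Lambda/L_0$. The rounds $t\ge\tau$ therefore contribute at most $2\Lambda/L_0$ in expectation. Lemma~\ref{lem:budget} gives $\E\sum_{t<\tau}\bar J_t\lesssim d^2$, so by Jensen's inequality
\begin{equation}\label{eq:jensen}
\E\sum_{t<\tau}\bar J_t^{\,a}\lesssim T^{1-a}d^{2a}\qquad\text{for }0<a\le1 .
\end{equation}

Fix $t<\tau$. Probing contributes at most $\gamma_t\Lambda/L_0\lesssim\min\{\bar J_t,\bar J_t^{1/2}\}/L_0$ to the conditional expected regret. Combined with the first bound of Lemma~\ref{lem:round} and with \eqref{eq:jensen}, this gives $\cR_T\lesssim d\sqrt T/L_0$. If $K=1$, then $\pi\ge1-e^{-1/4}$ and the theorem follows.

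Now let $K\ge2$. If $\gamma_t>1/10$, the regret of the round is at most $10\gamma_t\Lambda/L_0\lesssim\bar J_t/L_0$. Otherwise $\E'J\le2\bar J$. Since $w_i\le e$, the Cauchy--Schwarz inequality gives $\E'\sum_{i\in A^I}w_ig_i\le C\sqrt{r_I\bar J}$. Together with Lemma~\ref{lem:free}, this yields
\[
\E'\Big[\one_{O^c}\sum_{i\in A^I}w_i\min\{g_i,\bar g_i^2\}\Big]\lesssim K\bar J+\min\Big\{\frac{\bar J}{r_I},\sqrt{r_I\bar J}\Big\}\le K\bar J+\bar J^{2/3}.
\]
The last step uses $\min\{a,b\}\le a^{1/3}b^{2/3}$. Summing over $I$ in Lemma~\ref{lem:round}, we obtain in all cases
\[
\E[B_t-R_t\mid\mathcal F_t]\lesssim\frac{\bar J_t^{1/2}}{L_1}+\frac{\bar J_t^{2/3}+K\bar J_t+\pi K\bar J_t^{1/2}}{L_0}.
\]
By \eqref{eq:pi}, $\pi K\lesssim\pi+1/T$. Summing over $t$ with \eqref{eq:jensen} completes the proof. \qed

\subsection{Proofs for Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
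We combine a standard Hellinger bound for likelihoods \citep{Zha06} with the determinant argument of \citet{APS11}.

\emph{Hellinger bound.} Let $h_k(\theta)=\sum_{i\in S_k\cup\{0\}}(\sqrt{q_{ki}(\theta)}-\sqrt{q_{ki}})^2$, where $q_{ki}(\theta)$ is the choice probability under $\theta$. Put $\varepsilon=1/(2T(1+P))$, and let $\mathcal N$ be an $\varepsilon$-net of $\Theta$ with $|\mathcal N|\le(3/\varepsilon)^{2d}$. The processes
\[
\frac{\bar\cL_t}{\cL_t(\theta^*)}\qquad\text{and}\qquad
\sqrt{\frac{\cL_t(\theta')}{\cL_t(\theta^*)}}\;\exp\Big(\frac12\sum_{k\le t}h_k(\theta')\Big),\quad\theta'\in\mathcal N,
\]
are nonnegative supermartingales that start at $1$. Let $\tau$ be the first round before which the first process has exceeded $T$ or one of the others has exceeded $T|\mathcal N|$. If there is no such round, let $\tau=T+1$. Ville's inequality gives $\Prob(\tau\le T)\le2/T$.

Fix $t<\tau$. Then $\theta^*\in\cC_t$, so all prices up to round $t$ are at most $P$. Moving $\theta$ by $\varepsilon$ therefore changes each log choice probability by at most $1/T$. Averaging over the ball $(1-\varepsilon/2)\theta^*+(\varepsilon/2)\Theta$ gives $\bar\cL_{t-1}\ge e^{-1}(\varepsilon/2)^{2d}\cL_{t-1}(\theta^*)$.

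Take $\theta\in\cC_t$ and a net point $\theta'$ within $\varepsilon$ of it. By \eqref{eq:conf}, $\log(\cL_{t-1}(\theta^*)/\cL_{t-1}(\theta'))\lesssim d$, and so $\sum_{k<t}h_k(\theta')\lesssim d$. Squared Hellinger distance is at most KL divergence, so $h_k(\theta)\le2h_k(\theta')+2/T$. We conclude that $\sum_{k<t}h_k(\theta)\lesssim d$.

\emph{Quadratic form.} Fix $k<t$. For $i\in A_k$, let $\wt x_{ki}=(x_{ki},-p_{ki}x_{ki})$ and $\delta_i=\langle\theta-\theta^*,\wt x_{ki}\rangle$. We claim that $|\delta_i|\le4$. In an optimistic round this is (P1). In a probe round, the sign constraint in \eqref{eq:conf} places both utilities in $[-2,1]$.

Let primes denote weights and probabilities under $\theta$ in round $k$. Then
\[
\sqrt{q_0}\,(\sqrt{w_i'}-\sqrt{w_i})=(\sqrt{q_i'}-\sqrt{q_i})-\sqrt{w_i'}\,(\sqrt{q_0'}-\sqrt{q_0}).
\]
Square this and sum over $A_k$. Using $w_i'=w_ie^{\delta_i}$ and $1/q_0=W\le\Lambda$, we get $\sum_{i\in A_k}w_{ki}\delta_i^2\le C\Lambda^2h_k(\theta)$.

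Let $V_t=I+\sum_{k<t}\sum_{i\in A_k}w_{ki}\wt x_{ki}\wt x_{ki}^\top$. We have shown that $\|\theta-\theta^*\|^2_{V_t}\lesssim d$ for all $\theta\in\cC_t$. Consequently,
\[
J_t-\frac1T\lesssim d\,\min\Big\{1,\sum_{i\in A_t}w_{ti}\|\wt x_{ti}\|^2_{V_t^{-1}}\Big\}\le2d\log\frac{\det V_{t+1}}{\det V_t}.
\]
The sum telescopes, and $\log\det V_\tau\le2d\log(1+T\Lambda(1+P^2))\lesssim d$.

\emph{Probes.} For a probed item $x$,
\[
g_t(x,0)+g_t(x,1/\beta_t^+(x))\ge\frac{\beta_t^+(x)-\beta_t^-(x)}{2\beta_t^+(x)}\ge\frac1{2(\Lambda+1)}.
\]
Its weight is at least $e^{-2}$ at either price. Averaging over the coin gives $\gamma_t\le C\Lambda^2\bar J_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\Delta=\wt B-R$, which is at least $B-R$. Since $\wt B=\sum_{i\in S}\wt w_i/\wt\beta_i$ and $p_i-\wt B=1/\wt\beta_i$, we have $W\Delta=\sum_{i\in S}(\wt w_i-w_i)/\wt\beta_i$. A live item has $\wt w_i-w_i\le e^4w_ig_i$. Any other item has $\wt w_i\le e^{-\Lambda/2}\le1/(KT)$. By (P2) and the Cauchy--Schwarz inequality,
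\begin{equation}\label{eq:first}
\Delta\le C\sum_{i\in A}\frac{w_ig_i}{\beta_i}+\frac{9\wt B}{T}\lesssim\wt B\sqrt J .
\end{equation}
This proves the first claim.

The non-extreme items satisfy $\sum w_ig_i/\beta_i\lesssim\sqrt J/L_1$, and $\wt B/T\lesssim J/L_0$. So \eqref{eq:first} gives the second claim on $O$. It also gives the second claim when $\wt B<4\Lambda/L_1$. If $\Delta\ge\wt B/\Lambda$, then $\Delta\le\Lambda\Delta^2/\wt B\lesssim J/L_0$, and the claim holds again.

It remains to treat the case with no overflow, $\wt B\ge4\Lambda/L_1$ and $\Delta<\wt B/\Lambda$. By (P4), $A$ contains every live item. Since $B\ge\wt B/2$, every other item has $v_j(B)\le e^{-\Lambda/2}/L_0$. All prices exceed $B$, so with $y_i$ as in Proposition~\ref{prop:opt},
\[
B-R\le B-\sum_{i\in A}w_i(p_i-B)=B-\sum_{i\in A}v_i(B)+\sum_{i\in A}\frac{w_i}{\beta_i}f(y_i)\le\frac1{TL_0}+\sum_{i\in A}\frac{w_i}{\beta_i}f(y_i).
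\]
Here $y_i=\beta_i(\wt B-B)+\eta_i$ with $\eta_i=\beta_i/\wt\beta_i-1$. We have $0\le\beta_i(\wt B-B)\le\beta_i\Delta\le1$ and $|\eta_i|\le1/\Lambda$. Hence $f(y_i)\le C(\beta_i^2\Delta^2+\eta_i^2)$. The first part contributes
\[
\sum_{i\in A}w_i\beta_i\Delta^2\le\Lambda^2\Delta^2/\wt B\lesssim J/L_0 .
\]

We bound $\eta_i^2$ in two ways. First, $|\wt\beta_i-\beta_i|/\beta_i\le g(x_i,0)+g(x_i,1/\beta_i)$, so $|\eta_i|\le4\bar g_i$. Second, optimism gives $\wt w_i/\wt\beta_i\ge v_i(\wt B)=w_ie^{\eta_i}/\beta_i$. Therefore
\[
g_i\ge\log(\wt w_i/w_i)\ge\eta_i-\log(1+\eta_i)\ge\eta_i^2/4 .
\]
Using the second bound for non-extreme items and both bounds for extreme items completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
\emph{Step 1: Setup.} Under $\E'$, the items are i.i.d.\ from the law $\nu$ obtained by conditioning $\mu$ on being resolved. Fix one item, with feature $x$ and sensitivity $s=\beta(x)\in I$. Let $X$ denote the other $n=N-1$ items, and let $M$ be the number of insensitive items in $X$. Overflow is the event $M\ge K$.

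Since $\gamma_t\le1/10$, conditioning increases probabilities by a factor of at most $10/9$. Hence $\rho:=\nu(\beta<L_1)\le5K/(9N)$, which implies $r_I\le K$. Moreover,
\begin{equation}\label{eq:M}
\Prob(M\ge K)\le\frac{10\pi}{9}\le\frac59,\qquad\Prob(M\le K-2)\ge\frac1{13}.
\end{equation}
For $K\ge3$, the last bound is Markov's inequality. For $K=2$, it follows from $(1-\rho)^n\ge e^{-n\rho/(1-\rho)}\ge e^{-5/2}$.

Let $B^\flat(X)$ be the optimistic fixed point computed from $x$ and the insensitive items of $X$ only. Adding an item cannot decrease it, so $B^\flat$ is stochastically increasing in $M$. By Proposition~\ref{prop:opt}, $B^\flat\ge1/(9s)\ge4\Lambda/L_1$. At such levels, a sensitive item has optimistic value at most $2e^{-2\Lambda}/L_1$. Thus
\[
0\le s(\wt B-B^\flat)\le\zeta:=Ke^{-2\Lambda}.
\]

Put $\omega(X)=e^{-sB^\flat(X)}$. If $x$ is offered, its weight lies in $[e^{-4}\omega,\,e\omega]$. If $x$ is not live, then $\omega\le e^{1-\Lambda}$. Let $\hat g(X)=g(x,\wt B+1/\wt\beta(x,\wt B))$ if $x$ is live, and let $\hat g(X)=4$ otherwise. Define
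\[
\Gamma(X)=\omega\,\hat g^2\,\one\{M<K\}\le16,\qquad
\iota(x)=\E\Gamma(X)+e^{-\Lambda},\qquad
\bar\omega(x)=\E[\omega\one\{M<K\}].
\]
By (P4), $x$ is offered whenever it is live and $M<K$. Summing over the $N$ positions and using $r_Ie^{-\Lambda}\le1/T$, we obtain
\begin{equation}\label{eq:iota}
N\int_{\beta(x)\in I}\iota\,d\nu\le C\bar J .
\end{equation}
The goal of Steps 2 and 3 is to prove
\begin{equation}\label{eq:goal}
\bar\omega(x)\,\bar g(x)^2\lesssim(K+1/r_I)\,\iota(x).
\end{equation}

The tool is an interpolation inequality. For two configurations $X$ and $X'$, let $\delta=\min\{1,\,s|B^\flat(X)-B^\flat(X')|\}$. Then
\begin{equation}\label{eq:interp}
(\delta-\zeta)\,\bar g(x)\le2\Lambda\,(\hat g(X)+\hat g(X')).
\end{equation}
This is trivial if $x$ fails to be live in one of the configurations. Otherwise both prices lie in $[0,(\Lambda+2)/s]$, and by (P3) they differ by at least $(\delta-\zeta)/s$. Each error $u_\theta(x,\cdot)-u_{\theta^*}(x,\cdot)$ is affine, so interpolating it between the two prices gives \eqref{eq:interp}.

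Let $B_1\le2/s$ be the optimistic fixed point of $x$ alone. Set
\[
c_0=e^{-8}/20,\qquad\epsilon=\frac1{5\Lambda\sqrt K},\qquad\mathcal G=\{B^\flat\le B_1+c_0/s\}.
\]
The definition of $\Lambda$ gives $\zeta\le c_0\epsilon/(2\Lambda)$. On $\mathcal G$ the item has weak competition, and we insert a competitor. Off $\mathcal G$ it has strong competition, and we remove competitors at random.

\emph{Step 2: Insertion.} Any configuration that contains an item with sensitivity in $I$ has $B^\flat\ge B_1+2c_0/s$. To check this, take $b=B_1+2c_0/s\le3/s$. At level $b$, the optimistic value of $x$ is at least $B_1e^{-4c_0}\ge B_1-8c_0/s$. That of the other item is at least $e^{-8}/(2s)=10c_0/s$. The two values sum to at least $b$, and $K\ge2$.

Let $\mathcal E=\mathcal G\cap\{M\le K-2\}$. Since $\Prob(\mathcal G\mid M)$ is nonincreasing in $M$, \eqref{eq:M} gives $\Prob(\mathcal E)\ge\Prob(\mathcal G)/13$. Let $\mathcal E_j$ be the event that the $j$th item of $X$ has sensitivity in $I$ and that the remaining items satisfy the two conditions defining $\mathcal E$. Deleting an item preserves these conditions, so $\Prob(\mathcal E_j)\ge(r_I/N)\Prob(\mathcal E)$. By the previous paragraph, the events $\mathcal E_j$ are disjoint. Their union $\mathcal E'$ therefore has $\Prob(\mathcal E')\ge r_I\Prob(\mathcal E)/2$.

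The inserted item has optimistic value at most $4/s$. Hence on $\mathcal E\cup\mathcal E'$ we have $M<K$, $B^\flat\le7/s$ and $\omega\ge e^{-7}$. Every pair $X\in\mathcal E$, $X'\in\mathcal E'$ has $\delta\ge c_0$. By \eqref{eq:interp}, the inequality $\hat g\ge c_0\bar g(x)/(8\Lambda)$ holds on all of $\mathcal E$ or on all of $\mathcal E'$. So $\min\{\Prob(\mathcal E),\Prob(\mathcal E')\}\,\bar g(x)^2\lesssim\iota(x)$, and
\begin{equation}\label{eq:insert}
\Prob(\mathcal G)\,\bar g(x)^2\lesssim(1+1/r_I)\,\iota(x).
\end{equation}

\emph{Step 3: Thinning.} Construct $X'$ from $X$ by replacing each insensitive item, independently with probability $\epsilon$, by a fresh draw from $\nu(\cdot\mid\beta\ge L_1)$. Mark quantities of $X'$ with a prime. Then $M'\le M$ and $\omega'\ge\omega$.

Fix $X$ in the event $\mathcal H=\mathcal G^c\cap\{M<K\}\cap\{sB^\flat\le\Lambda\}$. Here $B^\flat$ is the sum of the optimistic values, at level $B^\flat$, of $x$ and all insensitive items of $X$. The share of $x$ is at most $B_1$, so the others contribute at least $c_0/s$. Let $U$ be the contribution of the replaced items. Then $sU\le\Lambda$ and $\E[sU\mid X]\ge c_0\epsilon$.

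Let $G(b)$ be the total optimistic value of $x$ and the surviving insensitive items. We have $G(B^\flat)=B^\flat-U$ and $G(B^{\flat\prime})=B^{\flat\prime}$. The function $G$ is convex. Minus the total optimistic weight at $B^{\flat\prime}$ is a subgradient there, and this weight is at most $\Lambda-1$ by Proposition~\ref{prop:opt}. It follows that $U\le\Lambda(B^\flat-B^{\flat\prime})$. Hence $\delta\ge sU/\Lambda$ and $\E[\delta\mid X]\ge c_0\epsilon/\Lambda\ge2\zeta$.

Take conditional expectations in \eqref{eq:interp} and square. This gives $\bar g(x)^2\lesssim K\,\E[\hat g(X)^2+\hat g(X')^2\mid X]$ on $\mathcal H$. Multiplying by $\omega$ and integrating,
\begin{equation}\label{eq:thin}
\E[\omega\one_{\mathcal H}]\,\bar g(x)^2\lesssim K\,\big(\E\Gamma(X)+\E\Gamma(X')\big).
\end{equation}

The density of the law of $X'$ with respect to that of $X$ is
\[
\ell=(1-\epsilon)^M\Big(1+\frac{\epsilon\rho}{1-\rho}\Big)^{n-M}\le\exp\Big(\frac{\epsilon(n\rho-M)}{1-\rho}\Big).
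\]
Let $\lambda=(\Lambda+1)\epsilon/(1-\rho)\le1/\sqrt K$. The binomial moment generating function gives $\E\ell^{\Lambda+1}\le e^{n\rho\lambda^2/2}\le2$. Since $\ell\le e+e^{-\Lambda}\ell^{\Lambda+1}$ and $\Gamma\le16$, we get $\E\Gamma(X')=\E[\ell\,\Gamma(X)]\le32\,\iota(x)$.

Finally, $\bar\omega(x)\le\Prob(\mathcal G)+\E[\omega\one_{\mathcal H}]+e^{-\Lambda}$. So \eqref{eq:insert} and \eqref{eq:thin} prove \eqref{eq:goal}.

\emph{Step 4: Integration.} By \eqref{eq:iota} and \eqref{eq:goal},
\[
\E'\Big[\one_{O^c}\sum_{i\in A^I}w_i\bar g_i^2\Big]\le eN\int_{\beta(x)\in I}\bar\omega\,\bar g^2\,d\nu\lesssim(K+1/r_I)\bar J .
\]
Since $\E[\omega\mid M]$ is nonincreasing in $M$, \eqref{eq:M} gives $\E[\omega\one\{M\ge K\}]\le3\pi\bar\omega(x)$. Using the Cauchy--Schwarz inequality, $\bar\omega\le1$ and $r_I\le K$, we conclude that
\[
\E'\Big[\one_O\sum_{i\in A^I}w_i\bar g_i\Big]\le3e\pi N\int_{\beta(x)\in I}\bar\omega\,\bar g\,d\nu\lesssim\pi\sqrt{r_I(K+1/r_I)\bar J}\lesssim\pi K\sqrt{\bar J}.\qedhere
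\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} (Regret Lower Bound)}\label{app:lower}

It suffices to force each of the four terms separately. Each construction compares two parameters $\theta^0$ and $\theta^1$ under the same feature law. We write $\gap^j$ for the one-round loss $B-R$ under $\theta^j$, and $\cR^j$ for the regret.

\begin{lemma}[Two-point bound]\label{lem:two}
Suppose that the rounds have i.i.d.\ feature profiles, and that the KL divergence of the whole interaction under $\theta^0$ from that under $\theta^1$ is at most $1/2$. Let $\mathcal D$ be a set of feature profiles on which every action has $\gap^0+\gap^1\ge\Delta_0$. Then $\cR^0+\cR^1\ge T\,\Prob(\mathcal D)\Delta_0/2$.
\end{lemma}

\begin{proof}
The features of round $t$ are independent of the past. By Pinsker's inequality and data processing, the two laws of the features and action in round $t$, given $\mathcal D$, are within total variation distance $1/2$. Integrate $\gap^0+\gap^1$ against their common part and sum over $t$.
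\end{proof}

To bound the divergence, let $\delta_i=u_{\theta^1}(x_i,p_i)-u_{\theta^0}(x_i,p_i)$ and $\delta_0=0$. If all $\delta_i\le1$, the divergence of one round is
\begin{equation}\label{eq:kl}
\log\sum_iq_i^0e^{\delta_i}-\sum_iq_i^0\delta_i\le\sum_iq_i^0f(\delta_i)\le\sum_iq_i^0\delta_i^2 .
\end{equation}

\subsection{Adversarial construction}

All features have the form $x=\frac12(c,\xi,\chi)$ with $|c|\le1$ and $\xi\in[0,1]$. The vector $\chi$ is an independent, uniformly random signed basis vector of $\mathbb R^{d-2}$, and it is absent if $d=2$. All parameters vanish on the last $d-2$ coordinates.

For a scale $s\le1/8$, a number $\lambda\in\{0,1/4\}$, a pivot $y_0\in[0,\Lambda]$ and $0<\epsilon\le1/(4\Lambda)$, let
\[
\theta^0=\big(0,\ 2se_1+2\lambda e_2\big),\qquad\theta^1=\theta^0+2\epsilon\,(y_0e_1,\ se_1).
\]
Both parameters lie in $\Theta$. Under $\theta^0$, an item has $\alpha=0$ and $\beta=cs+\xi\lambda$. Passing to $\theta^1$ changes its utility by $\epsilon c(y_0-sp)$. We use two designs.
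\begin{itemize}
\item \emph{Homogeneous design.} Here $\lambda=0$, $c=1$, and $\xi$ is uniform on $\{0,1\}$. Every item is called a target.
\item \emph{Mixed design.} Here $\lambda=1/4$ and $s\le(72\Lambda)^{-2}$. There are four types of item:
\end{itemize}
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & target & blocker & plain filler & revealing filler\\
\midrule
$(c,\xi)$ & $(1,0)$ & $(0,144\Lambda s)$ & $(0,1)$ & $(1,1)$\\
$\beta$ under $\theta^0$ & $s$ & $36\Lambda s$ & $1/4$ & $1/4+s$\\
\bottomrule
\end{tabular}
\end{center}
In both designs, passing to $\theta^1$ can only increase sensitivities. The homogeneous design is diverse. So is the mixed design when each kind of filler has probability at least $1/4$.

Let $m$ be the number of targets in a round. Let $z_m\ge0$ solve $ze^z=\min\{m,K\}/e$, so that $z_m/s$ is the optimal revenue from the targets alone under $\theta^0$. Call a round \emph{exposed} if it contains a revealing filler but no target and no blocker.

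\begin{lemma}[Cost of an uninformative price]\label{lem:price}
Take either design, with feature profiles that are i.i.d.\ over rounds and have any joint law within a round. Fix $m_0\in[K]$, let $y_0=1+z_{m_0}$, and define
\[
n=T\,\Prob(m\ge m_0),\qquad F=1+T\,\E\big[(z_m-z_{m_0})^2\one\{m\ge1\}\big]+T\,\Prob(\text{exposed}).
\]
For every policy, there is an $\epsilon$ such that $\max\{\cR^0,\cR^1\}\gtrsim\min\{\sqrt n,\ n/F\}/s$.
\end{lemma}

Here $n$ counts the rounds in which the correct price matters, and $F$ bounds the information that comes for free. We prove the lemma in Appendix~\ref{app:price}.

\subsection{The four terms}\label{app:terms}

\paragraph{The term $\sqrt T/L_1$.} Use the homogeneous design with $s=L_1$ and $m_0=K$. Then $n=T$ and $F=1$, so Lemma~\ref{lem:price} gives the bound.

If $L_0>(72\Lambda)^{-2}$, this term dominates the others up to logarithms. We therefore assume $L_0\le(72\Lambda)^{-2}$ from now on. The next two constructions use the mixed design with $s=L_0$.

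\paragraph{The term $T^{1/3}/L_0$.} Let $r=T^{-1/3}/4$ and $m_0=1$. Each item is a target with probability $r/N$ and a blocker with probability $K/(4N)$. These probabilities sum to at most $K/(2N)$, so Assumption~\ref{as:sens} holds. If $K\ge3\log T$, split the remaining probability equally between the two kinds of filler. Otherwise use only plain fillers. In both cases $\E[xx^\top]\succ0$, and in the first case the law is diverse.

We have $\Prob(m\ge1)\ge r/2$ and $\Prob(m\ge2)\le r^2$. A round is exposed with probability at most $e^{-K/4}\le T^{-3/4}$ in the first case, and never in the second. Hence $n\ge T^{2/3}/8$ and $F\lesssim T^{1/3}$. Lemma~\ref{lem:price} gives the bound.

\paragraph{The term $\min\{K,\sqrt T\}/L_0$.} For $K<4$ this follows from the previous term, so let $K\ge4$. Each item is a target with probability $K/(4N)$. Split the remaining probability equally between the two kinds of filler, and let $m_0=\lfloor K/4\rfloor$.

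A binomial variable is at least the floor of its mean with probability at least $1/2$ \citep{KB80}, so $n\ge T/2$. The map $m\mapsto z_m$ is concave and nondecreasing with $z_0=0$. Therefore $|z_m-z_{m_0}|\le z_{m_0}|m-m_0|/m_0$. Also $\E(m-m_0)^2\le K/4+1$, and a round is exposed with probability at most $e^{-K/4}\le4/K$. Hence $F\lesssim1+T/K$, and Lemma~\ref{lem:price} gives the bound.

\paragraph{The term $\pi\sqrt T/L_0$.} If $N=K$, this term is zero. If $K>6\Lambda$, then $\pi\le1/T$ by \eqref{eq:pi}, and $\pi\sqrt T/L_0\le1/L_0$ is covered by the previous construction, which is diverse. So assume $N>K$ and $K\le6\Lambda$.

Let $c$ be an independent uniform sign. With probability $\rho=K/(2N)$, an item is a target with $\xi=4L_0$. Otherwise it is a filler with $\xi=1$. This law is diverse. Let $\epsilon=1/(4\sqrt T)$, and take the two parameters $(\pm2\epsilon e_1,\ e_2/2)$. Then $\alpha=\pm\epsilon c$ and $\beta=\xi/4$. By \eqref{eq:kl}, the total divergence is at most $4\epsilon^2T=1/4$.

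Let $\mathcal D$ be the event that there are exactly $K+1$ targets and that they do not all have the same sign. From $K$ onward, successive point probabilities of $\mathrm{Bin}(N-1,\rho)$ decrease by a factor of at least $2$. Hence
\[
\Prob(\mathcal D)\ge\frac12\cdot\frac{N\rho}{K+1}\,\Prob(\mathrm{Bin}(N-1,\rho)=K)\ge\frac\pi{16}.
\]

On $\mathcal D$, any assortment $S$ omits some target $j$. Consider the parameter under which $\alpha_j=\epsilon$. Let $v^+$ and $v^-=e^{-2\epsilon}v^+$ be the values at level $B$ of the two kinds of target. Every filler has value at most $v^-$, because $4L_0e^{2\epsilon}\le1$. So $S$ has an empty slot or contains an item of value at most $v^-$. Putting $j$ in that place shows that
\[
B-\sum_{i\in S}v_i(B)\ge v^+-v^-\ge\epsilon B/K,
\]
where we used $B\le Kv^+$. Prices are nonnegative, so $W\le3K$. By \eqref{eq:gap} and $B\ge1/(9L_0)$, the gap is at least $\epsilon/(27K^2L_0)$. Since $K\le6\Lambda$, Lemma~\ref{lem:two} gives the bound. This completes the proof of Theorem~\ref{thm:lower}. \qed

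\paragraph{Proof of Remark~\ref{rem:iid}.} Let $N=K\ge2$, and use the mixed design with $s=L_0$, $m_0=1$, and only targets and plain fillers. For identically distributed but dependent items, place exactly one target at a uniformly random position. For independent items with different laws, let the first item be a target with probability $1/2$ and let the others be fillers. In both cases $n\ge T/2$ and $F=1$, so Lemma~\ref{lem:price} gives regret $\gtrsim\sqrt T/L_0$.

\subsection{Proofs for Technical Lemmas}\label{app:price}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Quantities without a superscript refer to $\theta^0$. In the homogeneous design, the statements below about non-targets are vacuous.

\emph{The optimal revenue.} If $m\ge1$, then $1/9\le sB\le\Lambda-2$ by Proposition~\ref{prop:opt}. Every non-target then has $v_i(B)\le e^{-4\Lambda}/s$. Consequently,
\begin{equation}\label{eq:Bz}
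z_m\le sB\le z_m+1/T .
\end{equation}

\emph{Information is either free or paid for.} The utility changes $\delta_i=\epsilon c_i(y_0-sp_i)$ are at most $1/4$, so \eqref{eq:kl} applies. Only targets and revealing fillers contribute.

For a target, $y_0-sp_i=z_{m_0}-sB-y_i$. Since $p_i\ge0$, we have $y_i\ge-\Lambda$. The inequality $f(y)\ge y^2/(2+\max\{-y,0\})$ then gives $y_i^2\le2\Lambda f(y_i)$. By \eqref{eq:gap} and \eqref{eq:Bz},
\[
\sum_{\text{targets}}q_i(y_0-sp_i)^2\le C\Big((z_m-z_{m_0})^2\one\{m\ge1\}+\frac1T+\Lambda s\,\gap^0\Big).
\]

A revealing filler with $p_i\ge8\Lambda$ has $q_i(y_0-sp_i)^2\le4p_i^2e^{-p_i/4}\le Ce^{-\Lambda}$. Such fillers contribute at most $C/T$ in total.

A revealing filler with $p_i<8\Lambda$ has $|y_0-sp_i|\le\Lambda$. In an exposed round, such fillers contribute at most $\Lambda^2$. If the round contains a target or a blocker, then $B\ge1/(324\Lambda s)\ge16\Lambda$. The term of such a filler in \eqref{eq:gap} is then
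\[
\frac{q_i}{\beta_i}f(y_i)\ge q_i(B-p_i)\ge\frac{q_iB}{2}.
\]
So the total choice probability of these fillers is at most $648\Lambda s\,\gap^0$.

Summing over rounds, the total divergence is at most
\begin{equation}\label{eq:totalkl}
C\Lambda^3\epsilon^2\,(s\cR^0+F).
\end{equation}

\emph{No action is good under both parameters.} Suppose $m\ge m_0$. We first show that $B^1\le B+a$, where $a=\epsilon/(8s)$.

For $b\ge B$, \eqref{eq:Bz} gives $sb\ge y_0-1$. An item with $c_i=1$ therefore has $v_i^1(b)\le v_i(b)\,e^\epsilon\beta_i/(\beta_i+\epsilon s)$. The factor multiplying $v_i(b)$ is at most $e^{\epsilon^2/2}\le e^{sa}$ for a target, and at most $e^\epsilon\le e^{a/4}$ for a revealing filler. Since $v_i(B+a)=e^{-\beta_ia}v_i(B)$, every item has $v_i^1(B+a)\le v_i(B)$. Hence $B^1\le B+a$.

Consider an offered target. If $|y_i|>\epsilon/8$, then $f(y_i)\ge\epsilon^2/C$. Otherwise,
\[
y_i^1=(1+\epsilon)s(p_i-B^1)-1\ge(1+\epsilon)(1-\epsilon/4)-1\ge\epsilon/2 .
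\]
In this second case $sp_i\le\Lambda$, so $\delta_i\ge-1/4$ and $q_i^1\ge e^{-1/2}q_i$. Let $Q$ be the total choice probability of the targets under $\theta^0$. Applying \eqref{eq:gap} under both parameters gives
\begin{equation}\label{eq:sep}
\gap^0+\gap^1\ge\frac{\epsilon^2Q}{Cs}.
\end{equation}

It remains to show that $Q$ cannot be small unless $\gap^0$ is large. The revenue from non-targets is at most the optimal revenue without targets. By Proposition~\ref{prop:opt}, this is at most $1/(36s)\le B/4$. Since $y\le1+f(y)$, the revenue from targets is
\[
\frac1s\sum_{\text{targets}}q_i(sB+1+y_i)\le\frac{\Lambda Q}{s}+\gap^0 .
\]
The two revenues sum to $B-\gap^0$, so $2\,\gap^0+\Lambda Q/s\ge3B/4\ge1/(12s)$. Together with \eqref{eq:sep}, this shows that $\gap^0+\gap^1\ge\epsilon^2/(C\Lambda s)$ for every action.

\emph{Choice of $\epsilon$.} The regret $\cR^0$ does not depend on $\epsilon$. We may therefore set $\epsilon^2=1/(C_1\Lambda^3(s\cR^0+F))$ for a large universal constant $C_1$. Since $F\ge1$, this gives $\epsilon\le1/(4\Lambda)$, and \eqref{eq:totalkl} is at most $1/2$. Apply Lemma~\ref{lem:two} with $\mathcal D=\{m\ge m_0\}$. It shows that $Z=s\max\{\cR^0,\cR^1\}$ satisfies $Z(Z+F)\gtrsim n$. Hence $Z\gtrsim\min\{\sqrt n,\ n/F\}$.
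\end{proof}

\end{document}
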